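# The price of a minimax guarantee in a bandit problem with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** An allocation rule built on a regression model can have small regret when the model is right and linear regret when it is wrong. We determine the cost of protecting an arbitrary rule by the nonparametric minimax rate. The rule is treated as a black box and is audited by arm elimination near a few hidden random locations. For Hölder smoothness $\kappa\le1$ and every margin exponent $\alpha\le1/\kappa$, we find the optimal trade-off between added regret and worst-case regret, up to logarithmic factors. Over $N$ rounds, the full minimax guarantee costs $N^s$ for an explicit $s\le3/8$, which is below the parametric rate $\sqrt N$ in every dimension. Hence a rule can keep its worst-case regret over its own model, leading constant included, and be nearly minimax over the surrounding Hölder class. Unknown smoothness and smoothness of higher order are also treated.

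**MSC 2020 subject classifications:** Primary 62G08; secondary 62L05, 62C20.

**Keywords and phrases:** Contextual bandit problem, arm elimination, model misspecification, margin condition, regret bound.

## 1. Introduction

In a multi-armed bandit problem with covariates (MABC), a player repeatedly observes a covariate, pulls one of $l$ arms and sees the reward of that arm only. The regret that can be achieved depends on what is assumed about the mean reward functions.

Parametric formulations go back to Woodroofe (1979), and a correct linear model can give logarithmic regret (Goldenshluger and Zeevi, 2013). Yang and Zhu (2002) introduced the nonparametric formulation. With Hölder smoothness $\kappa$, margin exponent $\alpha$ and dimension $d$, the minimax regret is of order $N^{1-\kappa(1+\alpha)/(2\kappa+d)}$ (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013; see Hu, Kallus and Mao, 2022, for higher smoothness). This rate needs weak assumptions, but it is close to linear when $d$ is large.

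Qian and Yang (2016) sought the benefits of both approaches. Their algorithm lets a regression method chosen by the user favor one of the active arms, while arm elimination secures the minimax rate. They also adapted to $\kappa$ under a self-similarity condition, as did later work (Gur, Momeni and Wager, 2022; Cai, Cai and Li, 2024; Ma and Cai, 2025). The user's method helps in their simulations. Their regret bound, however, is the same for every method, because all active arms are sampled at a fixed rate everywhere. This leaves a basic question: **how much of the advantage of a good model can survive a minimax guarantee?**

Existing results suggest that little can. General methods for combining two bandit rules preserve a regret bound $Q\ge\sqrt N$ for one rule by inflating the other's bound $R$ to about $R^2/Q$ (Agarwal et al., 2017; Pacchiano et al., 2020). Keeping the minimax rate then forces $Q$ to be as large as that rate. This trade-off is optimal for general policy classes (Marinov and Zimmert, 2021). It is also what one gets by applying the covariate-free frontier of Lattimore (2015) in each bin of a partition.

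We show that the answer for Hölder classes is much more favorable. Given any rule $\eta_0$ and a budget $Q$, we construct a rule $\eta$ that satisfies, for fixed $l$ and up to logarithmic factors in the $\tilde O$ terms,

$$ER_N(\eta)\le(1+o(1))ER_N(\eta_0)+\tilde O(Q)$$

and

$$ER_N(\eta)\le\tilde O\Big(N^{1-\frac{\kappa(1+\alpha)}{2\kappa+d}}+NQ^{-\frac{\kappa+d}{\kappa+d-\alpha\kappa}}\Big).$$

Nothing is assumed about $\eta_0$, and $\alpha$ need not be known. A matching lower bound holds at individual instances, including linear ones. The choice $Q=N^{3/8}$ always gives the minimax rate.

The reason is that the regret of a rule is much cheaper to measure than to remove. We run arm elimination only near random sentinel points that are hidden from $\eta_0$, and count its mistakes there. Small mistakes need long experiments but few sentinels, while large mistakes need many sentinels but short experiments.

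Several ingredients are borrowed. The elimination step is a version of that of Perchet and Rigollet (2013), and the scheduling is a form of regret balancing (Abbasi-Yadkori, Pacchiano and Phan, 2020). The division of effort over accuracy levels is Levin's work investment strategy from property testing (see Goldreich, 2017). Ghosh, Chowdhury and Gopalan (2017) test a linear model before trusting it, and Foster, Krishnamurthy and Luo (2019) use the fact that such tests can be cheaper than learning. Our lower bound refines the hidden-bump constructions of Locatelli and Carpentier (2018) and Gur, Momeni and Wager (2022).

Section 2 gives the setup. Sections 3 and 4 describe the algorithm and its regret monitor. The regret bounds are in section 5, followed by a discussion in section 6. All proofs are in Appendix A.

## 2. Problem setup

Let $2\le l\le N$, and let $(X_n,Y_{1,n},\dots,Y_{l,n})$, $1\le n\le N$, be i.i.d. with $X_n\in[0,1]^d$ and $Y_{i,n}\in[0,1]$. In round $n$ the player sees $X_n$, pulls arm $I_n$ and observes $Y_{I_n,n}$. Define

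$$f_i(x)=E(Y_{i,n}\mid X_n=x),\qquad f^*=\max_if_i,\qquad g_i=f^*-f_i.$$

The cumulative regret of a rule $\eta$ is $R_N(\eta)=\sum_{n\le N}g_{I_n}(X_n)$. Let $\gamma(x)$ be the difference between the two largest of $f_1(x),\dots,f_l(x)$, and let $\|\cdot\|$ be the sup-norm.

**Assumption 2.1.** *The covariate has a density between positive constants $\underline c$ and $\overline c$ on $[0,1]^d$.*

**Assumption 2.2.** *For some $\kappa\in(0,1]$ and $\rho\ge1$, $|f_i(x)-f_i(x')|\le\rho\|x-x'\|^\kappa$ for all $i,x,x'$.*

**Assumption 2.3.** *For some $\alpha\in[0,1/\kappa]$ and $c_0\ge1$, $P(\gamma(X)\le y)\le c_0y^\alpha$ for all $y>0$.*

Assumption 2.3 is vacuous when $\alpha=0$. For $\alpha>0$ it gives ties probability zero, so it is somewhat stronger than the condition in Qian and Yang (2016). With two arms, $\alpha>1/\kappa$ would make one arm optimal everywhere (Gur, Momeni and Wager, 2022).

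Write $\mathcal F(\kappa,\alpha)$ for the class of instances satisfying these assumptions, and put

$$R_N^*=N\Big(\frac lN\Big)^{\frac{\kappa(1+\alpha)}{2\kappa+d}},\qquad\theta=\frac{\kappa+d}{\kappa+d-\alpha\kappa},\qquad L=\lceil\log N\rceil.$$

Unless stated otherwise, the constants $C,c>0$ and the meaning of "$N$ large" depend only on $d,\rho,\alpha,c_0,\underline c,\overline c$.

The user supplies an allocation rule $\eta_0$. It chooses an arm from its own history (past data and past random draws), the current covariate and fresh randomness. We may ask for its recommendation and then discard the round, leaving its history unchanged. For example, $\eta_0$ may be randomized allocation with any regression method, a linear bandit algorithm or a fixed treatment guideline.

## 3. Algorithm

The inputs are $\eta_0$, $N$, $\kappa$, $\rho$ and a budget $Q\ge l$. Set

$$\delta=L^{-2},\quad h_k=2^{-k},\quad\Delta_k=\rho h_k^\kappa,\quad m_k=\lceil10L/\Delta_k^2\rceil,\quad T=\max\{k:lh_k^{-(2\kappa+d)}\le N\}.$$

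The bins of level $k$ are the dyadic cubes of side $h_k$, and $B_k(x)$ is the one containing $x$. The algorithm uses three building blocks.

**Inspection of a bin.** A bin $B$ of level $k$ is inspected once its parent is finished. It inherits the set $S$ of arms reported for the parent, or all arms if $k=0$. If $|S|=1$, it reports $S_B=S$ at once. Otherwise we call $B$ *open*. The arms of $S$ are then pulled in turn at covariates in $B$ until each has $m_k$ rewards, with averages $\bar Y_i$. The report is

$$S_B=\{i\in S:\max_{j\in S}\bar Y_j-\bar Y_i\le5\Delta_k\}.$$

Each of these pulls is *charged* $18\Delta_k$.

**The safe rule.** This rule inspects all bins of levels $0,\dots,T$. If no inspection needs the covariate $x$, it pulls an arm of $S_{B_T(x)}$. That pull is charged $18\Delta_T$ if the set has several elements, and zero otherwise. Let $V_n$ be one plus the total charge of the safe rule before round $n$.

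**Audits.** Let $Z_1,\dots,Z_N$ be the sentinel points drawn in Step 0 below. There is one audit for each pair $(k,\nu)$, where $0\le k\le T$ and $\nu\le N$ is a power of two. It inspects only the bins $B_j(Z_i)$ with $j\le k$ and $i\le\nu$. It is *complete* when all of them are finished. It is abandoned if one more pull would take its total charge above $L^4Q$. For $N$ large there are at most $3L^2$ audits.

The user's rule, the safe rule and the individual audits all keep separate data.

**Step 0.** Draw $Z_1,\dots,Z_N$ independently and uniformly from $[0,1]^d$. They are never shown to $\eta_0$.

**Step 1.** For $n=1,\dots,N$, perform the following substeps.

- **Step 1.1.** Before observing $X_n$, compute the monitor $M_n$ of section 4. The *leader* is the safe rule if $V_n\le\delta M_n$, and $\eta_0$ otherwise.
- **Step 1.2.** With probability $1-\delta$, the round is *regular*. The leader sees $X_n$, pulls an arm and keeps the observation.
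- **Step 1.3.** Otherwise, give the round to an audit chosen uniformly at random. If that audit is currently inspecting a bin containing $X_n$, it makes the pull. If not, follow the leader's recommendation and discard the observation.

**Remark 3.1.** *Withholding the audit data from $\eta_0$ matters. A regression method trained on them would improve precisely where it is being examined.*

## 4. Regret monitor

Consider an audit $(k,\nu)$ that is complete before round $n$. For each of its bins $B$ of level $k$, let $W_n(B)$ count the earlier regular rounds of $\eta_0$ in which the covariate was in $B$ and the arm was outside $S_B$. Define

$$M_n=0\vee\max_{(k,\nu)\text{ complete}}\ \frac{\Delta_k}{\nu}\Big\{\sum_{i=1}^\nu h_k^{-d}W_n(B_k(Z_i))-L^3N\Big\}.$$

Let $U_n$ be the unobserved regret of $\eta_0$ in its regular rounds before $n$.

**Proposition 4.1.** *Suppose Assumptions 2.1–2.3 hold and $N$ is large. Let $r=\max\{R_N^*/N,(l/Q)^\theta\}$. With probability at least $1-N^{-2}$, for all $n\le N$,*

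$$M_n/2\le U_n\le CLM_n+CL^8Nr.$$

The exponent $\theta$ has a simple origin. Suppose mistakes of size $\Delta$ contribute $r$ to the per-round regret. They then occupy a fraction at least $r/\Delta$ of the domain, so about $\Delta/r$ sentinels will find them. There are only about $\Delta^{-d/\kappa}$ bins at this accuracy. A fraction $\Delta^\alpha$ of them are open, and each open bin costs about $l/\Delta$. The cost of the level is therefore about

$$l\Delta^{\alpha-1}\min\{\Delta^{-d/\kappa},\Delta/r\},$$

and its maximum over $\Delta$ is $lr^{-1/\theta}$.

## 5. Finite-time regret analysis

**Theorem 5.1.** *Let $\eta$ be the rule of section 3, with any $\eta_0$ and any $Q\ge l$. For $N$ large, every instance in $\mathcal F(\kappa,0)$ satisfies*

$$ER_N(\eta)\le(1+4L^{-2})\,ER_N(\eta_0)+4L^6Q,\tag{5.1}$$

*where $R_N(\eta_0)$ is the regret of $\eta_0$ run alone. For each $\alpha\in[0,1/\kappa]$ and $N$ large, every instance in $\mathcal F(\kappa,\alpha)$ also satisfies*

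$$ER_N(\eta)\le CL^8\big\{R_N^*+N(l/Q)^\theta\big\}.\tag{5.2}$$

The next theorem shows that both terms in (5.2) are needed. Its constants may also depend on $\kappa$ and $c_1$.

**Theorem 5.2.** *Consider Bernoulli rewards.*

*(a) Given $c_1>0$, for each small enough $a>0$ there is $c>0$ with the following property. Let $l\le Q\le cR_N^*$ and $t=a(l/Q)^{\kappa/(\kappa+d-\alpha\kappa)}$. Let $f\in\mathcal F(\kappa,\alpha)$ have values in $[1/4,3/4]$ and Hölder constant at most $\rho/100$, and suppose that*

$$\sum_{i=1}^lP\big(t<g_i(X)\le2t\big)\ge c_1lt^\alpha.\tag{5.3}$$

*Then any rule with expected regret at most $Q$ at $f$ has expected regret at least $cN(l/Q)^\theta$ at some instance of $\mathcal F(\kappa,\alpha)$, with $c_0$ replaced by $c_0+C$.*

*(b) If $c_0$ and $N/l$ are large enough, every rule has expected regret at least $cR_N^*$ at some instance of $\mathcal F(\kappa,\alpha)$.*

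Condition (5.3) says that the margin exponent is attained at scale $t$. For $\alpha>0$ it holds for all small $t$ when

$$f_1(x)=\tfrac12+c\,x_1^{1/\alpha},\qquad f_2=\dots=f_l=\tfrac12.\tag{5.4}$$

For $\alpha=0$, take $f_1=1/2+2t$ instead. Now let $\eta_0$ be the optimal rule for such an $f$, which has zero regret there. Part (a) shows that no method with added regret $Q$ can improve (5.2) by more than logarithmic factors.

Equating the two terms in (5.2) gives the **price of the minimax guarantee**:

$$Q^*=l\Big(\frac Nl\Big)^s,\qquad s=\frac{\kappa(1+\alpha)(\kappa+d-\alpha\kappa)}{(2\kappa+d)(\kappa+d)}\le\frac{2\kappa+d}{4(\kappa+d)}\le\frac38.\tag{5.5}$$

The first inequality holds because $\kappa(1+\alpha)$ and $\kappa+d-\alpha\kappa$ sum to $2\kappa+d$.

As an example, take $\kappa=\alpha=1$ and two linear reward functions that cross inside the cube, with range and slopes as in Theorem 5.2(a). Any rule that is nearly minimax over the Lipschitz class has regret at least $N^{2d/((d+1)(d+2))}$ at each such instance, up to logarithms. Auditing a linear bandit rule with logarithmic regret attains this. For $d=10$ the exponent is $5/33$, against a minimax exponent of $5/6$.

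For worst-case regret over the user's model, the guarantee is free to first order.

**Corollary 5.1.** *Fix $l$ and take $Q=l^{5/8}N^{3/8}$. For every $\alpha\le1/\kappa$ and $N$ large, $ER_N(\eta)\le CL^8R_N^*$ on $\mathcal F(\kappa,\alpha)$. Moreover, if a model $\mathcal M\subset\mathcal F(\kappa,0)$ contains the Bernoulli instances with constant mean rewards, then*

$$\sup_{\mathcal M}ER_N(\eta)\le(1+o(1))\sup_{\mathcal M}ER_N(\eta_0).$$

Since $\eta_0$ is arbitrary, the construction can be applied to its own output. This removes the need to know $\kappa$.

**Corollary 5.2.** *For every $\eta_0$ there is a rule $\bar\eta$, using neither $\kappa$ nor $\alpha$, such that on each $\mathcal F(\kappa,\alpha)$ and for $N$ large (depending also on $\kappa$),*

$$ER_N(\bar\eta)\le CL^8R_N^*+8L^7l^{5/8}N^{3/8}.$$

*On $\mathcal F(1,0)$ it also satisfies $ER_N(\bar\eta)\le(1+5/L)ER_N(\eta_0)+8L^7l^{5/8}N^{3/8}$.*

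No self-similarity is assumed. The first term dominates when $\kappa(1+\alpha)/(2\kappa+d)\le5/8$, which always holds for $d\ge2$.

Finally, we consider smoothness of any order $\beta>0$, without a margin condition. Let $q$ be the largest integer below $\beta$. Call a function *$\beta$-smooth* if its partial derivatives of order at most $q$ are bounded by $\rho$, and those of order $q$ are $(\beta-q)$-Hölder with constant $\rho$.

**Theorem 5.3.** *Fix $l$ and $\beta>0$. For every $\eta_0$ and $Q\ge1$ there is a rule $\eta$ with the following property. If Assumption 2.1 holds, the $f_i$ are $\beta$-smooth and $N$ is large, then*

$$ER_N(\eta)\le\min\Big\{(1+4L^{-2})ER_N(\eta_0)+CL^3Q,\ \ CL^8\big(N^{1-\frac\beta{2\beta+d}}+N/Q\big)\Big\}.$$

*Here the constants may also depend on $l$ and $\beta$.*

The term $N/Q$ is unavoidable even for constant reward functions (Lattimore, 2015). The price of the minimax guarantee is thus $N^{\beta/(2\beta+d)}$ up to logarithms, which is again $o(\sqrt N)$.

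## 6. Discussion

Qian and Yang (2016) observed that their problem shares the difficulty of adaptive confidence bands, which do not exist in general (Low, 1997). That connection arises because elimination certifies a decision at every covariate value. A regret guarantee needs less: a confidence statement about one number, the regret of the rule in use. Proposition 4.1 supplies it without saying where most mistakes occur. Its low cost comes from the player's freedom to concentrate experiments on a small random part of the domain.

The results have several limits. The logarithmic factors have not been optimized. Inequality (5.1) requires the Hölder condition, and the corresponding part of Corollary 5.2 requires Lipschitz rewards. Ties of positive probability are excluded when $\alpha>0$. We have not determined the price when $\beta>1$ and a margin condition holds.

## Appendix A: Lemmas and proofs

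### A.1. Preliminaries

**Lemma A.1.** *Let $\Xi$ be a sum of independent variables with values in $[0,b]$. With probability at least $1-2N^{-20}$,*

$$E\Xi/2-20Lb\le\Xi\le2E\Xi+20Lb.$$

*Proof.* Apply Markov's inequality to the bounds $Ee^{\Xi/b}\le e^{(e-1)E\Xi/b}$ and $Ee^{-\Xi/b}\le e^{-(1-1/e)E\Xi/b}$. □

The component that receives round $n$ is chosen before $X_n$ is seen. The law of the game is therefore unchanged if each component has its own i.i.d. stream of covariates and rewards, generated in advance. In this representation, the run of $\eta_0$ on its stream is a stand-alone run of length $N$ that is independent of the sentinels. The game uses an initial segment of that run.

We will use at most $N^6$ concentration inequalities, each failing with probability at most $2N^{-20}$. Let $\Omega$ be the event that all of them hold, so that $P(\Omega)\ge1-N^{-2}$. By Lemma A.1 and Assumptions 2.1 and 2.3, we include in $\Omega$ that

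$$\#\{i\le m:\gamma(\xi_i)\le18\Delta_k\}\le C(m\Delta_k^\alpha+L)\qquad(m\le N,\ k\le T),\tag{A.1}$$

where $(\xi_i)$ is the sentinel sequence or the covariate stream of $\eta_0$ or of the safe rule.

Write $u_k=h_k^\kappa$. Since $\alpha-1-d/\kappa<0$, the definition of $T$ gives

$$l\,u_k^{\alpha-1-d/\kappa}\le R_N^*\quad(k\le T),\qquad N\Delta_T^{1+\alpha}\le CR_N^*,\qquad R_N^*\ge l.\tag{A.2}$$

**Lemma A.2.** *On $\Omega$, every finished bin $B$ of level $k$ satisfies, for all $x\in B$,*

$$i\notin S_B\Rightarrow g_i(x)>\Delta_k,\qquad i\in S_B\Rightarrow g_i(x)\le9\Delta_k.\tag{A.3}$$

*On an open bin of level $k$ we have $\gamma\le18\Delta_k$. The regret of any pull made by the safe rule or an audit is at most its charge. Finally, $V_n$ and the total charge of each audit are at most $CL^2R_N^*$.*

*Proof.* The rewards of arm $i$ in an inspection of $B$ are i.i.d. with mean $E\{f_i(X)\mid X\in B\}$. By Hoeffding's inequality, we include in $\Omega$ that every $\bar Y_i$ is within $\Delta_k$ of its mean. Then $|\bar Y_i-f_i(x)|\le2\Delta_k$ on $B$.

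An arm eliminated in $B$ therefore has $g_i>\Delta_k$ on $B$. The same holds for arms eliminated in an ancestor. In particular, an arm that is optimal at $x$ is never eliminated from a bin containing $x$. Comparing a surviving arm with it gives $g_i(x)\le9\Delta_k$, which proves (A.3).

For $k\ge1$, inherited arms have gaps at most $9\Delta_{k-1}\le18\Delta_k$. For $k=0$, all gaps are at most $1\le\Delta_0$. This proves the statements about $\gamma$ and about individual pulls.

It follows that level $k$ has at most $C\Delta_k^\alpha h_k^{-d}$ open bins. Each is charged at most $18\Delta_klm_k\le ClL/u_k$. By (A.2), the sum over all levels is at most $CL^2R_N^*$. By (A.1), the remaining charges of the safe rule total at most $C\Delta_T(N\Delta_T^\alpha+L)\le CLR_N^*$. □

### A.2. Proof of Proposition 4.1

Note that $l/N\le r\le1$. Let $k^*$ be the largest $k$ with $u_k^{1+\alpha}\ge r$. Then $k^*\le T$ and $u_{k^*}^{1+\alpha}\le4r$. For $k\le k^*$, let $\nu_k\le N$ be the power of two in $[u_k/r,2u_k/r)$.

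*The audit $(k,\nu_k)$ is not abandoned.* Fix $j\le k$. We have $\nu_k\le2u_j/r$ and $u_j^{1+\alpha}/r\ge1$. By Lemma A.2 and (A.1), the number of open bins of level $j$ in this audit is at most

$$C\min\{u_j^{\alpha-d/\kappa},\ \nu_ku_j^\alpha+L\}\le CL\min\{u_j^{\alpha-d/\kappa},\ u_j^{1+\alpha}/r\}.$$

Their total charge is at most

$$CL^2l\min\{u_j^{\alpha-1-d/\kappa},\ u_j^\alpha/r\}\le CL^2lr^{-1/\theta}\le CL^2Q.$$

Indeed, the first entry of the minimum decreases in $u_j$, the second is nondecreasing, and both equal $r^{-1/\theta}$ at $u_j=r^{\kappa/(\kappa+d)}$. Summing over $j$ gives at most $CL^3Q<L^4Q$.

*The audit $(k,\nu_k)$ is complete by round $n_k=\lceil L^7lh_k^{-(2\kappa+d)}\rceil$, provided $n_k\le N$.* Divide the first $n_k$ rounds into $k+1$ nearly equal periods. A round goes to this audit, with its covariate in a given bin of level at most $k$, with probability at least $cL^{-4}h_k^d$. The expected number of such rounds in a period is at least $cL^2lu_k^{-2}$. By Lemma A.1 their number is at least $lm_k$, for every bin and period. By induction on $j$, all inspections of level $j$ are finished after $j+1$ periods.

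*The sentinel averages are accurate.* For $m\le N$ and a bin $B$ of level $k$, consider the first $m$ steps of the stand-alone run of $\eta_0$. Let $W^+(B)$ count those with covariate in $B$ and regret above $\Delta_k$. Define $W^-(B)$ in the same way with threshold $9\Delta_k$, and put $H^\pm=\sum_BW^\pm(B)$.

These counts are independent of the sentinels. Conditionally on the run, $h_k^{-d}W^\pm(B_k(Z_i))$ has mean $H^\pm$. By Lemma A.1, each bin contains at most $CLNh_k^d$ covariates of the run, so these variables are at most $CLN$.

Apply Lemma A.1 conditionally on the run, for all $m,k,\nu$. Then take $m$ to be the number of regular rounds of $\eta_0$ before $n$. Since $W^-\le W_n\le W^+$ by (A.3), every complete audit satisfies

$$\frac{H^-}2-\frac{L^3N}\nu\le\frac1\nu\sum_{i\le\nu}h_k^{-d}W_n(B_k(Z_i))\le2H^++\frac{L^3N}\nu.\tag{A.4}$$

As $\Delta_kH^+\le U_n$, this proves $M_n\le2U_n$.

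*The upper bound on $U_n$.* Split the rounds according to their regret $g$. Note that $g\le9\Delta_0$, and that $g>0$ implies $\gamma\le g$.

By (A.1), rounds with $0<g\le9\Delta_{k^*}$ contribute at most $C\Delta_{k^*}(N\Delta_{k^*}^\alpha+L)\le CLNr$.

Now consider rounds with $9\Delta_k<g\le9\Delta_{k-1}$, where $1\le k\le k^*$. If $n\le n_k$, then (A.1) and (A.2) bound their contribution by

$$C\Delta_k(n_k\Delta_k^\alpha+L)\le CL^7R_N^*.$$

If $n>n_k$, the audit $(k,\nu_k)$ is complete, and (A.4) bounds their contribution by

$$18\Delta_kH^-\le36M_n+72L^3N\Delta_k/\nu_k\le36M_n+CL^3Nr.$$

Summing over the at most $CL$ levels completes the proof. □

### A.3. Proofs of Theorem 5.1 and the corollaries

*Proof of Theorem 5.1.* Let $U$ and $U'$ be the total regrets in the regular rounds of $\eta_0$ and of the safe rule. Let $A$ be the total regret of the pulls made by audits.

Given the past, let $\lambda_n$ be the expected regret of the leader's recommendation at a fresh covariate. Round $n$ contributes $(1-\delta)\lambda_n$ in expectation as a regular round, and at most $\delta\lambda_n$ as a discarded round. Hence

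$$ER_N(\eta)\le\frac{E(U+U')}{1-\delta}+EA.\tag{A.5}$$

The event $\Omega^c$ contributes $O(1/N)$ to the right side.

Work on $\Omega$. If $n$ is the last regular round of the safe rule, then

$$U'\le V_n\le\delta M_n\le2\delta U.$$

If there is no such round, $U'=0$. Also $A\le3L^6Q$. Finally, $EU\le ER_N(\eta_0)$, because $U$ is the regret of an initial segment of a stand-alone run. Since $(1+2\delta)/(1-\delta)\le1+4\delta$, we obtain (5.1).

Next, let $n$ be the last regular round of $\eta_0$, if there is one. Then $M_n<V_n/\delta\le CL^4R_N^*$. Proposition 4.1 gives $U\le U_n+1\le CL^8Nr$, and Lemma A.2 gives $U'+A\le CL^4R_N^*$. Substituting in (A.5) proves (5.2). □

*Proof of Corollary 5.1.* The first statement follows from (5.2) and (5.5). Every rule has worst-case regret at least $c\sqrt{lN}$ over constant Bernoulli instances (Auer et al., 2002). Since $L^6Q=o(\sqrt N)$, the second statement follows from (5.1). □

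*Proof of Corollary 5.2.* Put $\eta^{(L+1)}=\eta_0$. For $j=L,\dots,1$, obtain $\eta^{(j)}$ by applying section 3 to $\eta^{(j+1)}$, with smoothness $j/L$ and $Q=l^{5/8}N^{3/8}$. Let $\bar\eta=\eta^{(1)}$.

For an instance in $\mathcal F(\kappa,\alpha)$, take $j=\lfloor\kappa L\rfloor\ge1$. The instance belongs to $\mathcal F(i/L,\alpha)$ for every $1\le i\le j$. Replacing $\kappa$ by $j/L$ changes $R_N^*$ by a factor of at most $N^{C/L}\le C$. So (5.2) gives $ER_N(\eta^{(j)})\le CL^8R_N^*$, whatever the behavior of $\eta^{(j+1)}$.

Apply (5.1) to the remaining $j-1$ layers and use $(1+4L^{-2})^L\le1+5/L$. This proves the first bound. On $\mathcal F(1,0)$, apply (5.1) to all $L$ layers. □

### A.4. Proof of Theorem 5.2

*A local modification.* Let $t\le1/25$ and $h=(25t/\rho)^{1/\kappa}$. Suppose $t<g_i(z)\le2t$, and let $D$ be the ball of radius $h$ around $z$, intersected with the cube. The Hölder constant of $g_i$ is at most $\rho/50$, so $t/2\le g_i\le5t/2$ on $D$. Define

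$$v(x)=1-2\|x-z\|/h,\qquad\psi(x)=3t\operatorname{sgn}(v(x))|v(x)|^\kappa.$$

Obtain $\tilde f$ by replacing $f_i$ with $\max\{f_i,f^*+\psi\}$ on $D$.

The new function equals $f_i$ where $\|x-z\|=h$. It is at most $7/8$, and it exceeds $f_i$ by at most $11t/2$. The Hölder constant of $\psi$ is at most $6t/h^\kappa$, so that of $\tilde f_i$ on $D$ is at most $\rho/4$. By splitting a segment at the boundaries of the balls containing its endpoints, we see that Assumption 2.2 survives modifications on any family of disjoint balls.

On $D$ the new margin is at least $\min\{\gamma,|\psi|\}$. Since $\alpha\le1/\kappa$,

$$P(X\in D,\ |\psi(X)|\le y)\le Ch^d\min\{1,(y/t)^{1/\kappa}\}\le Ch^d(y/t)^\alpha.$$

Thus modifying at most $Ct^\alpha h^{-d}$ disjoint balls increases $c_0$ by at most a constant. This covers the case of one ball, since $h^d\le Ct^\alpha$.

*A two-point bound.* Let $\tau$ count the pulls of arm $i$ in $D$, and put $p=P(\|X-z\|\le h/4)\ge ch^d$. We claim that

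$$E_f\tau\le10^{-5}t^{-2}\ \text{ and }\ Np\ge t^{-2}\quad\Longrightarrow\quad E_{\tilde f}(\text{regret incurred in }D)\ge Npt/4.\tag{A.6}$$

The Kullback–Leibler divergence between the laws of the two games is at most $277t^2E_f\tau$. By Pinsker's inequality, their total variation distance is below $0.1$. By Markov's inequality, $P_f(\tau\ge Np/4)<0.01$. By Chebyshev's inequality, at least $Np/2$ covariates fall within $h/4$ of $z$ with probability at least $0.99$.

So with $P_{\tilde f}$-probability at least $0.8$, another arm is pulled at $Np/4$ or more of these covariates. Each such pull costs at least $\psi\ge3t/2$. This proves (A.6).

*Part (a).* For each $i$, choose a maximal subset of $\{t<g_i\le2t\}$ whose points are more than $2h$ apart. By (5.3), this gives at least $clt^\alpha h^{-d}$ pairs $(i,D)$, and balls belonging to the same arm are disjoint. Every pull counted by one of the corresponding variables $\tau$ costs at least $t/2$ under $f$. Hence some pair satisfies

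$$E_f\tau\le C\frac Ql\,t^{d/\kappa-\alpha-1}=Ca^{1+d/\kappa-\alpha}t^{-2}\le10^{-5}t^{-2},$$

provided $a$ is small. Also,

$$t=a(R_N^*/Q)^{\kappa/(\kappa+d-\alpha\kappa)}(l/N)^{\kappa/(2\kappa+d)},$$

so $Npt^2\ge1$ when $Q/R_N^*$ is small enough. By (A.6), the expected regret at $\tilde f$ is at least $cNt^{1+d/\kappa}\ge cN(l/Q)^\theta$.

*Part (b).* Start from (5.4), or from its version for $\alpha=0$. Take $t=C_1(l/N)^{\kappa/(2\kappa+d)}$, with $C_1$ so large that $Npt^2\ge l$. Choose $\lceil ct^\alpha h^{-d}\rceil$ disjoint balls as above; they serve for all arms $i\ge2$. Independently for each ball, leave it unchanged with probability $1/2$, and otherwise modify a uniformly chosen arm $i\ge2$.

Fix a ball $D$ and the configuration outside it. Suppose the expected regret in $D$ is below $10^{-6}l/t$ when $D$ is unchanged. Then at least half of the $l-1$ arms satisfy the hypothesis of (A.6). Modifying any one of them gives expected regret at least $l/(4t)$ in $D$.

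In either case, the ball contributes at least $cl/t$ to the Bayes regret. The total is at least $clt^{\alpha-1}h^{-d}\ge cR_N^*$. □

### A.5. Proof of Theorem 5.3

We keep Steps 0 and 1 and change the building blocks. In this proof, put

$$u_k=h_k^\beta,\quad\epsilon=N^{-\beta/(2\beta+d)},\quad r=\max\{\epsilon,1/Q\},\quad m_k=\lceil L^2u_k^{-2}\rceil,\quad T=\max\{k:u_k\ge\epsilon\}.$$

We use the following guarantee for Exp4.P (Beygelzimer et al., 2011). Let a finite set $\Pi$ of experts contain the uniform expert, and suppose $\log(|\Pi|/\zeta)\le lm$. With probability at least $1-\zeta$, the total reward of Exp4.P over $m$ rounds is at least that of the best expert minus $6\{lm\log(|\Pi|/\zeta)\}^{1/2}$.

*Inspections.* For a bin $B$ of level $k$, take the uniform expert together with all maps $x\mapsto\operatorname{argmax}_ip_i(x)$. Here the $p_i$ are polynomials of degree at most $q$, centered at the center of $B$, with coefficients in $[-\rho,\rho]$ on a grid of mesh $1/N$. Then $\log|\Pi|\le CL$. By Taylor's theorem, one expert has gap at most $Cu_k$ throughout $B$.

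An inspection runs Exp4.P with $\zeta=N^{-20}$ on $m_k$ covariates in $B$ and reports its average reward $\bar Y_B$. It does not use the parent bin. By the stated guarantee and Azuma's inequality, on $\Omega$ its regret is at most $Cu_km_k$, and

$$\big|\bar Y_B-E\{f^*(X)\mid X\in B\}\big|\le Cu_k.\tag{A.7}$$

*Safe rule and audits.* The safe rule inspects every bin of level $T$. By Lemma A.1, no bin receives more than $CLu_T^{-2}\le m_T$ covariates. Its regret is therefore at most $Ch_T^{-d}u_Tm_T\le CL^2N\epsilon$. Set $V_n=L^3N\epsilon$.

There is one audit for each $k$ with $u_k\ge r$. It inspects the bins $B_k(Z_i)$ for $i\le\nu_k=\lceil u_k/r\rceil$, and it is never abandoned. The audits have total regret

$$A\le C\sum_k\nu_ku_km_k\le CL^3/r\le CL^3\min\{Q,Nr\}.$$

By Lemma A.1, audit $k$ is complete by round $n_k=\lceil L^6u_k^{-2}h_k^{-d}\rceil$, provided $n_k\le N$.

*Monitor.* Fix $n>n_k$. For a bin $B$ of level $k$, let $G(B)$ be the regret of $\eta_0$ in its regular rounds before $n$ with covariate in $B$. If $B$ has been inspected, let $\hat G(B)$ be the sum over the same rounds of $\bar Y_B$ minus the reward. Put $b_k=Lu_knh_k^d$.

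On $\Omega$ there are at most $Cnh_k^d$ such rounds. By (A.7) and Azuma's inequality,

$$|\hat G(B)-G(B)|\le Cu_knh_k^d+C(Lnh_k^d)^{1/2}\le b_k/2.$$

Let $\phi_k$ be the fraction of the first $\nu_k$ sentinels whose bin has $\hat G\ge b_k$. Define

$$M_n=0\vee\max_{k:\,u_k\ge r,\ n_k<n}\tfrac12Lu_kn\,(\phi_k-L^2/\nu_k),$$

omitting any audit that is not complete.

Let $w_k^+$ and $w_k^-$ be the total volumes of the level-$k$ bins with $G\ge b_k/2$ and with $G\ge2b_k$, respectively. The argument for (A.4) gives

$$w_k^-/2-L^2/\nu_k\le\phi_k\le2w_k^++L^2/\nu_k.$$

Since $Lu_knw_k^+\le2U_n$, it follows that

$$M_n\le2U_n,\qquad Lu_knw_k^-\le4M_n+4L^3Nr.\tag{A.8}$$

It remains to bound $U_n$, which we do by a Calderón–Zygmund decomposition. If $n\le n_0$, then $U_n\le L^6$. Otherwise, let $j$ be the largest level with $u_j\ge r$ and $n_j<n$. Either $u_{j+1}<r$, or else $u_{j+1}\ge\epsilon$ and $n\le n_{j+1}$. In both cases $u_jn\le CL^6Nr$.

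Call a bin of level $k\le j$ *heavy* if $G\ge2b_k$. The root is not heavy. A maximal heavy bin of level $k$ has a parent that is not heavy, so its regret is at most $2b_{k-1}\le Cb_k$. Outside the maximal heavy bins, each bin of level $j$ has regret below $2b_j$. By (A.8),

$$U_n\le2Lu_jn+C\sum_{k\le j}Lu_knw_k^-\le CLM_n+CL^7Nr.$$

We now have both inequalities of Proposition 4.1. As in section A.3, $U'\le2\delta U$ and $U\le CL\cdot L^3N\epsilon/\delta+CL^7Nr+1\le CL^8Nr$ on $\Omega$. Substituting these and the bound on $A$ into (A.5) proves both claims. □
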